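\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\bS}{\mathbf S}
\newcommand{\tO}{\widetilde O}

\title{Locally Metastable States Need Not Determine\\ a Long-Range Quantum Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

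\begin{abstract}
We ask how far Hamiltonian learning from thermal metastable states extends beyond finite-range lattices. The input is promised to have drift at most $\zeta$ at every site under the Chen--Kastoryano--Gily\'en Gibbs sampler at inverse temperature $\beta$. On lattices, and for small enough $\zeta$, this determines the coefficients up to $\tO(e^{O(\beta)}\zeta)$ \cite{Yang}. For classical Ising couplings, such a bound needs no geometry, only a bound on the total interaction strength at each spin. We show that the quantum analogue is false.

For every $\beta$ above an absolute constant and all large $n$, we construct three two-local, long-range $n$-qubit Hamiltonians of local strength at most one that differ in a single coupling, equal to $-1/\beta$, $0$ or $1/\beta$. One product state has drift $O(n^{-1/2})$ at every site for all three. No number of copies reveals whether the coupling is present, so this class has no size-independent accuracy floor that vanishes with $\zeta$. The same state violates approximate detailed balance by a constant. Under the stronger promise that each Pauli generator separately has small drift, we show for $\beta\ge1$ that a mean-field Heisenberg ferromagnet hides the sign of a unit field at drift $O(e^{-3\beta^2/2}+\beta n^{-1/2})$.

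The main ingredient is an ensemble of spins whose magnetization oscillates although, in the mean-field limit, every spin is exactly stationary under its own bath. Finitely many such ensembles drive a pair of qubits so that the bath cannot detect the coupling between them.
\end{abstract}

\tableofcontents

\section{Introduction}

A system with Hamiltonian $H$ that has equilibrated at inverse temperature $\beta$ is in the state
\begin{equation}
 \rho_H=e^{-\beta H}/\Tr(e^{-\beta H}).
\end{equation}
Copies of this state suffice to learn the coefficients of a lattice Hamiltonian \cite{AAKS,HKT,BLMT,CAN}. At low temperature, however, equilibration can be very slow, and a more realistic input is a state that is merely close to stationary under a thermalizing dynamics \cite{BCV}.

Let $\cL_{A,H}$ be the detailed-balanced generator of Chen, Kastoryano and Gily\'en (CKG) \cite{CKG} for a single-site Pauli operator $A$, and let $\cL_{i,H}$ be its sum over $A\in\{X_i,Y_i,Z_i\}$. As in \cite{Ber,Yang}, a state $\sigma$ is \emph{$\zeta$-locally metastable} for $H$ if
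\begin{equation}\label{eq:promise}
 \max_i\norm{\cL_{i,H}[\sigma]}_1\le\zeta .
\end{equation}
Using Bergamaschi's stationarity test \cite{Ber}, Yang \cite[Theorem~1.2]{Yang} learns a finite-range Hamiltonian on $\mathbb Z^D$ from such a state, provided $\beta\ge1$ and $\zeta\le e^{-C\beta^{2D+1}}$. Any accuracy above $\tO(e^{O(\beta)}\zeta)$ is attainable. Two features of this guarantee stand out:
\begin{itemize}
 \item \emph{Size independence:} neither the allowed drift nor the accuracy floor depends on $n$.
 \item \emph{Linear exponent:} the floor loses only a factor $e^{O(\beta)}$, which one qubit already requires.
\end{itemize}
Classical learning from metastable samples needs no lattice and no degree bound. It only needs the interactions at each spin to be summable \cite{JLMV}. Since the promise \eqref{eq:promise} makes no reference to geometry either, it is natural to ask:
\begin{center}
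 \emph{Does small drift at every site determine the couplings of a quantum Hamiltonian\\ whenever the total interaction strength at each qubit is bounded?}
\end{center}

\subsection{Main results}

The answer is no. For a Pauli expansion $H=\sum_jh_jP_j$, define the \emph{local strength}
\begin{equation}
 \lambda(H)=\max_i\sum_{j:\,i\in\operatorname{supp}(P_j)}|h_j| .
\end{equation}

\begin{theorem}[A coupling hidden at vanishing drift]\label{thm:main}
There are absolute constants $\beta_0,n_0,C$ such that the following holds for all $\beta\ge\beta_0$ and $n\ge n_0$. There are a two-local $n$-qubit Hamiltonian $H_0$, acting trivially on qubit $2$, and a full-rank product state $\sigma$ such that the three Hamiltonians
\begin{equation}
 H_g=H_0+\frac g\beta\,Z_1Z_2,\qquad g\in\{-1,0,1\},
\end{equation}
all satisfy $\lambda(H_g)\le1$ and
\begin{equation}
 \max_i\norm{\cL_{i,H_g}[\sigma]}_1\le\frac C{\sqrt n}.
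\end{equation}
\end{theorem}

The input is the same in all three cases. Even a learner that knows $\beta$, $H_0$ and the full density matrix $\sigma$ cannot decide whether qubits $1$ and $2$ interact. For one of $g=\pm1$, its estimate of the coupling is off by at least $1/\beta$ with probability at least $1/2$. Hence, for this class, no drift tolerance depending on $\beta$ alone guarantees accuracy better than $1/\beta$.

Wang, Ye and Chen \cite{WYC} use a stronger promise, which bounds each of the $3n$ Pauli generators separately. Theorem~\ref{thm:main} does not cover that promise. Our second result does, at constant accuracy and with an explicit model.

\begin{theorem}[A field hidden at drift $e^{-\Omega(\beta^2)}$]\label{thm:heis}
There is an absolute constant $C$ such that for every $\beta\ge1$ there are a number $\kappa\in[10,11]$ and a qubit state $\tau$ with the following property. For all $n\ge2$, the Hamiltonians
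\begin{equation}
 H_\pm=-\frac{\kappa}{2n}\sum_{i<j}(X_iX_j+Y_iY_j+Z_iZ_j)\mp\sum_i(X_i+Y_i+Z_i)
\end{equation}
have $\lambda(H_\pm)\le20$, and every single-site Pauli operator $A$ satisfies
\begin{equation}
 \norm{\cL_{A,H_\pm}[\tau^{\otimes n}]}_1\le C\Bigl(e^{-3\beta^2/2}+\frac\beta{\sqrt n}\Bigr).
\end{equation}
\end{theorem}

Here the two-body terms are known and only one sign is not. Under either promise, a size-independent guarantee of error below one for this class must therefore require $\zeta=O(e^{-3\beta^2/2})$. Both theorems depend on noncommutativity, as the following comparison shows.

\begin{proposition}[Ising Hamiltonians]\label{prop:classical}
Let $H,H'$ be linear combinations of the operators $Z_i$ and $Z_iZ_j$, with local strength at most $\lambda$. If some state is $\zeta$-locally metastable for both, then each pair coupling of $H$ is within $4e^{6\beta\lambda}\zeta/\beta$ of that of $H'$. If all pair couplings agree, the same bound holds for the fields.
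\end{proposition}

Proposition~\ref{prop:classical} adapts the conditional-probability argument of \cite{JLMV} to the CKG generator, and we include it only for contrast. The condition in its last sentence cannot simply be dropped, since many weak couplings can imitate a field even classically. Our examples do not use that ambiguity: all their weak couplings are known.

The lattice analyses deduce approximate detailed balance (ADB) from small drift, with no loss in $n$; see \cite{WYC} and \cite[Lemma~4.4]{Yang}. This step itself fails under a bound on local strength alone. The ADB error of \cite{BCV} is recalled in \eqref{eq:adb}.

\begin{corollary}[Small drift without detailed balance]\label{cor:adb}
For the example constructed in Theorem~\ref{thm:main}, there is an absolute constant $c>0$ such that $\mathsf{ADB}_{H_1,X_1}(\sigma)\ge c$ for all large $n$.
\end{corollary}

\paragraph{Scope.}
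Our interaction graphs have degree of order $n$, so there is no conflict with the lattice theorems. We do not claim that $\sigma$ is nearly stationary for the total generator $\sum_i\cL_{i,H}$. The constants in Theorem~\ref{thm:main} come from a fixed-point argument and are not explicit.

The theorem also limits the constants available on lattices. Put the example in a cube of side $L$, with qubits $1$ and $2$ adjacent. Every other pair coupling is $O(L^{-D})$, so the example obeys the Kac-normalized power-law bound $O(L^{\alpha-D}d(i,j)^{-\alpha})$ for each $0\le\alpha<D$. Alternatively, keep the cube fixed and add idle qubits. This gives finite-range instances of any larger size, with local strength at most one and at most $q=\Theta(L^D)$ terms per site, for which the drift is $O(q^{-1/2})$. The constants in \cite[Theorem~1.2]{Yang} therefore cannot be made independent of $q$ by normalizing the local strength.

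\paragraph{Sketch of the construction.}
Theorem~\ref{thm:main} has two components.
\begin{enumerate}
 \item \emph{Clocks.} A clock is a large ensemble of qubits with an anisotropic mean-field interaction. Its magnetization oscillates near a frequency of our choice. We tune two parameters so that the drift of each of its qubits vanishes as the ensemble grows.
 \item \emph{A driven pair.} Qubit $1$ is weakly coupled to every qubit of finitely many clocks, and so feels a time-dependent field. We choose this field so that the maximally mixed state of qubits $1$ and $2$ has no limiting drift at either site.
\end{enumerate}

\subsection{Related works}

\paragraph{Learning from metastable states.}
Jayakumar, Lokhov, Misra and Vuffray \cite{JLMV} learn the parameters and the graph of an Ising model from samples that approximately satisfy detailed balance. Bergamaschi, Chen and Vazirani \cite{BCV} developed the quantum notions of metastability and ADB used here. Quantum learning guarantees on lattices followed in \cite{WYC,Ber,Yang}; see Table~\ref{tab:comparison}.

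The closest earlier lower bounds are the single-site examples in \cite[Appendix~E.1]{WYC} and \cite[Section~4.2]{Yang}. We use the same principle, namely one input state shared by several Hamiltonians. Those examples give floors linear in the drift, the larger being $\Omega(e^\beta\zeta/\beta)$. To our knowledge, no earlier example at fixed temperature and local strength hides a pair coupling of fixed size while the drift tends to zero.

Both \cite[Section~1.2]{Ber} and \cite[Section~1.3]{Yang} ask about structure learning from metastable states. Theorem~\ref{thm:main} rules this out, under a size-independent promise \eqref{eq:promise}, in the generality in which it is possible classically. Yang also asks whether the drift tolerance on lattices can be relaxed to $e^{-O(\beta)}$. Theorem~\ref{thm:heis} shows that a proof must use more than bounded local strength, even under the stronger promise.

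\paragraph{Mean-field dynamics and driven systems.}
Bottlenecks for Gibbs samplers of mean-field quantum magnets are studied in \cite{ELRS,Huang}. Our argument uses no free-energy barrier. Its tools have standard antecedents: mean-field limits of quantum dynamics \cite{HL,Spohn}, the Lipkin--Meshkov--Glick model \cite{LMG}, the energy--Casimir stability method \cite{HMRW}, and dynamical decoupling \cite{VKL}. The new steps are the two exact cancellations of the CKG drift, in Proposition~\ref{prop:clock} and Lemma~\ref{lem:drive}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
 & Hamiltonians & Drift promise & Coefficient error\\
\midrule
\cite{WYC} & finite-range lattice & each Pauli & $\le e^{\poly(\beta)}\zeta^{1/\poly(\beta)}$\\
\cite{Ber} & finite-range lattice & each site & $\le e^{\poly(\beta)}\zeta$\\
\cite{Yang} & finite-range lattice & each site & $\tO(e^{O(\beta)}\zeta)$ if $\zeta\le e^{-C\beta^{2D+1}}$\\
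Prop.~\ref{prop:classical} & Ising, $\lambda\le1$ & each site & $\le4e^{6\beta}\zeta/\beta$ (pair couplings)\\
Thm.~\ref{thm:main} & two-local, $\lambda\le1$ & each site & $\ge1/\beta$ at $\zeta=O(n^{-1/2})$, $\beta\ge\beta_0$\\
Thm.~\ref{thm:heis} & two-local, $\lambda\le20$ & each Pauli & $\ge1$ at $\zeta=O(e^{-3\beta^2/2}+\beta n^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{Worst-case accuracy attainable from a state with local drift $\zeta$, for $\beta\ge1$.}
\label{tab:comparison}
\end{table}

\subsection{Open questions}
\begin{enumerate}
 \item \emph{Bounded degree.} Does \eqref{eq:promise} determine the Hamiltonian, uniformly in $n$, on bounded-degree graphs with exponential volume growth? Neither our examples nor the lattice results above apply there.
 \item \emph{The power of $n$.} The known route from drift to ADB multiplies the drift by $\norm{\log\sigma+\beta H}$, which is of order $n$ in our example. Corollary~\ref{cor:adb} shows that a factor $\sqrt n$ is needed. Which power is right?
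 \item \emph{Individual Pauli generators.} Can the term $e^{-3\beta^2/2}$ in Theorem~\ref{thm:heis} be removed by choosing a different model?
\end{enumerate}

\section{Preliminaries and the Generator of a Path}

We write $\norm\cdot$, $\norm\cdot_1$ and $\norm\cdot_2$ for the operator, trace and Hilbert--Schmidt norms. The Pauli vector is $\bS=(X,Y,Z)$, and $\tau(m)=(I+m\cdot\bS)/2$. Fourier transforms are $\widehat p(\omega)=(2\pi)^{-1/2}\int p(u)e^{-i\omega u}\,du$.

\subsection{The Gibbs sampler}

The CKG generator depends on the Hamiltonian only through the Heisenberg evolution of one operator. It is convenient to define it for an arbitrary \emph{path}, by which we mean a continuous matrix-valued function $A(t)$ with
\[
 \norm A_*:=\sup_{t\in\mathbb R}e^{-|t|}\norm{A(t)}<\infty .
\]
Put $f(t)=(2/\pi)^{1/4}e^{-t^2}$ and $\gamma(\omega)=e^{-\max\{\omega+1/2,0\}}$, and set
\begin{equation}\label{eq:path}
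\begin{gathered}
 J_t(\omega)=\frac1{\sqrt{2\pi}}\int f(u-t)e^{-i\omega u}A(u)\,du,\qquad
 Q_t=\int\gamma(\omega)J_t(\omega)^*J_t(\omega)\,d\omega,\\
 B=\int_0^\infty\frac{Q_t-Q_{-t}}{\sinh(2\pi t)}\,dt,\qquad
 \cL\{A\}[\rho]=-i[B,\rho]+\int\gamma(\omega)J_0(\omega)\rho J_0(\omega)^*d\omega-\tfrac12\{Q_0,\rho\}.
\end{gathered}
\end{equation}
The generator $\cL_{A,H}$ is $\cL\{\cdot\}$ evaluated on the path $e^{it\beta H}Ae^{-it\beta H}$. For this path $Q_t=e^{it\beta H}Q_0e^{-it\beta H}$, so rescaling time and frequency recovers exactly the definition in \cite[Section~2.2]{Yang}. In particular, only the product $\beta H$ matters. \emph{From now on we absorb $\beta$ into $H$}, except where stated.

In these units, with $J(\omega,t)=e^{i\omega t}J_t(\omega)$, the ADB error is
\begin{equation}\label{eq:adb}
 \mathsf{ADB}_{H,A}(\sigma)=\iint\frac{\gamma(\omega)}{\cosh(2\pi t)}
 \norm{J(\omega,t)\sqrt\sigma-\sqrt\sigma\,e^{H/2}J(\omega,t)e^{-H/2}}_2^2\,d\omega\,dt .
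\end{equation}

Since $\widehat f(\omega)=(2\pi)^{-1/4}e^{-\omega^2/4}$, a transition that raises the energy by $x$ has rate
\begin{equation}
 \Gamma(x):=\int\gamma(\omega)\widehat f(\omega-x)^2\,d\omega
 =\mathcal N(-x-\tfrac12)+e^{-x}\mathcal N(x-\tfrac12),
\end{equation}
where $\mathcal N$ is the standard normal distribution function. The first expression shows that $\Gamma$ is strictly decreasing and at most $1$. The second gives
\begin{equation}\label{eq:Gamma}
 \Gamma(x)=e^{-x}\Gamma(-x),\qquad\Gamma(x)\ge\tfrac14e^{-|x|}.
\end{equation}

\subsection{Properties of path generators}

The next two lemmas are proved in Appendix~\ref{app:paths}. Part (ii) of the first is the frequency expansion of \cite{CKG}, stated for paths.

\begin{lemma}[Basic identities]\label{lem:basic}
\leavevmode
\begin{enumerate}
 \item[(i)] $\cL\{A\}[\rho]$ is the value at $A'=A$ of a sesquilinear expression in $(A,A')$ whose trace norm is at most $C\norm A_*\norm{A'}_*\norm\rho_1$. In particular, $\sum_k\cL\{A_k\}$ is unchanged when the paths $A_k$ are mixed by a constant unitary matrix of scalars.
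 \item[(ii)] Let $A(t)=\sum_\nu e^{i\nu t}A_\nu$ be a finite sum with real frequencies, not necessarily distinct. With $w(x)=(1+e^{x/2})^{-1}$,
 \begin{equation}\label{eq:freq}
 \cL\{A\}[\rho]=\sum_{\nu,\nu'}e^{-(\nu-\nu')^2/8}\,\Gamma\bigl(\tfrac{\nu+\nu'}2\bigr)
 \bigl(A_\nu\rho A_{\nu'}^*-w(\nu-\nu')A_{\nu'}^*A_\nu\rho-w(\nu'-\nu)\rho A_{\nu'}^*A_\nu\bigr).
 \end{equation}
 \item[(iii)] If $\Theta$ is antiunitary and $\Theta A(t)\Theta^{-1}=\pm A(-t)$, with a fixed sign, then $\cL\{A\}$ commutes with $\rho\mapsto\Theta\rho\Theta^{-1}$.
\end{enumerate}
\end{lemma}

Uniformly bounded paths that converge locally uniformly also converge in $\norm\cdot_*$. By (i), their generators then converge. For large systems we need a version in which the paths are close only when applied to the state.

\begin{lemma}[Stability]\label{lem:stability}
Let $\Lambda$ be a set of at most two qubits and let $\sigma=\sigma_\Lambda\otimes\sigma_{\Lambda^c}$. Let $\widetilde\sigma$ be obtained by replacing $\sigma_\Lambda$ with the maximally mixed state. Suppose $A$ and $a$ are Hermitian paths of operator norm at most one, and $a$ acts only on $\Lambda$. Then, for an absolute constant $C$,
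\[
 \norm{\cL\{A\}[\sigma]-\cL\{a\}[\sigma_\Lambda]\otimes\sigma_{\Lambda^c}}_1
 \le C\sup_te^{-|t|}\bigl\lVert(A(t)-a(t))\widetilde\sigma^{1/2}\bigr\rVert_2 .
\]
\end{lemma}

For a time-dependent Hamiltonian $h(t)$, let $U$ solve $i\dot U=hU$ with $U(0)=I$, and write
\[
 A^h(t)=U(t)^*AU(t).
\]

\subsection{Technical overview}

\paragraph{1. Reduction to driven qubits (Section~\ref{sec:meanfield}).}
In a product state, an average of $n$ spins acts like a number up to errors of order $n^{-1/2}$. Each qubit therefore sees a classical field $h(t)$, and its drift is close to that of $\cL\{A^h\}$. When $h$ depends on time, this generator need not satisfy detailed balance. Heuristically, a jump at one site turns each other spin by an angle $O(1/n)$. This can change the total energy by a constant while changing the state by only $O(n^{-1/2})$ in trace norm.

\paragraph{2. Exact clocks (Section~\ref{sec:clock}).}
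For a magnetization precessing on a circle, we compute the drift explicitly. Once the populations are balanced, what remains is suppressed by the Gaussian factor in \eqref{eq:freq}, which leads to Theorem~\ref{thm:heis}. To remove the remainder from the site sum, we use an ellipse. A small ellipse is a superposition of two counter-rotating circles, whose drifts have opposite signs and unequal sizes. They cancel at a nondegenerate aspect ratio.

\paragraph{3. Exact hiding (Section~\ref{sec:hide}).}
A fast drive averages out the coupling $Z_1Z_2$, but only approximately, and the drive strength must stay bounded as $n\to\infty$. Time-reversal symmetry reduces exact stationarity of the pair to four real equations. We solve them with a four-parameter modulation of the drive and Brouwer's theorem.

\section{Mean-Field Reduction}\label{sec:meanfield}

\subsection{Ensembles and their drift}

An \emph{ensemble} of $N\ge2$ qubits is specified by a real diagonal $3\times3$ matrix $W$, a vector $b\in\mathbb R^3$ and a Bloch vector $m_0$. Its state is $\tau(m_0)^{\otimes N}$, its magnetization is $M=N^{-1}\sum_i\bS_i$, and its Hamiltonian is
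\begin{equation}\label{eq:ens}
 H^{\rm ens}=-\frac1{2N}\sum_{i<j}\bS_i\cdot W\bS_j-\frac12\sum_ib\cdot\bS_i
 =-\frac N4M\cdot WM-\frac N2b\cdot M+\text{const}.
\end{equation}
Its classical orbit and one-qubit Hamiltonian are
\begin{equation}\label{eq:orbit}
 \dot m=m\times(Wm+b),\quad m(0)=m_0,\qquad h(t)=-\tfrac12(Wm(t)+b)\cdot\bS .
\end{equation}
We define the \emph{limiting drift} of the ensemble as
\begin{equation}\label{eq:D}
 \cD=\sum_{A\in\{X,Y,Z\}}\cL\{A^h\}[\tau(m_0)].
\end{equation}

Our systems consist of $r$ disjoint ensembles of size $N$ and, optionally, two further qubits labeled $1$ and $2$:
\begin{equation}\label{eq:system}
 H=\sum_{k=1}^rH^{{\rm ens},k}+gZ_1Z_2+X_1\sum_{k=1}^rc_kM_y^{(k)},\qquad
 \sigma=\frac I4\otimes\bigotimes_{k=1}^r\tau\bigl(m_0^{(k)}\bigr)^{\otimes N}.
\end{equation}
A \emph{unit} $\Lambda$ is either one ensemble qubit, with $h(t)$ as in \eqref{eq:orbit}, or the pair $\{1,2\}$, with
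\[
 h(t)=gZ_1Z_2+X_1\sum_kc_km_y^{(k)}(t).
\]
For an operator $O$, write $O(t)=e^{itH}Oe^{-itH}$.

\begin{lemma}[Reduction to one unit]\label{lem:reduction}
Fix a unit $\Lambda$, and define $\widetilde\sigma$ as in Lemma~\ref{lem:stability}. Suppose that for some $v\ge1$, every ensemble satisfies
\begin{equation}\label{eq:conc}
 \Tr\bigl[\widetilde\sigma\,|M(t)-m(t)|^2\bigr]\le\frac{v\,e^{|t|}}N\qquad\text{for all }t\in\mathbb R .
\end{equation}
Then, for an absolute constant $C$ and every single-site Pauli operator $A$ on $\Lambda$,
\begin{align}
 \bigl\lVert(A(t)-A^h(t))\widetilde\sigma^{1/2}\bigr\rVert_2&\le C\lambda(H)\sqrt{v/N}\,e^{|t|/2},\label{eq:pathclose}\\
 \norm{\cL_{A,H}[\sigma]-\cL\{A^h\}[\sigma_\Lambda]\otimes\sigma_{\Lambda^c}}_1&\le C\lambda(H)\sqrt{v/N}.\label{eq:driftclose}
\end{align}
\end{lemma}
\begin{proof}
Fix $t$ and let $O_s=U(s)A^h(t)U(s)^*$, an operator of norm one on $\Lambda$. The function $s\mapsto e^{isH}O_se^{-isH}$ equals $A^h(t)$ at $s=0$ and $A(t)$ at $s=t$. Its derivative is $e^{isH}\,i[H-h(s),O_s]\,e^{-isH}$.

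The terms of $H$ that act on $\Lambda$ are obtained from $h(s)$ by replacing each $m^{(k)}(s)$ with $M^{(k)}$. When $\Lambda$ is an ensemble qubit $i$, there are two corrections: $\bS_i/N$ is omitted from $M^{(k)}$, and the term $c_kX_1Y_i/N$ is added. Hence
\[
 [H-h(s),O_s]=\sum_{k,a}O_{k,a}\bigl(M_a^{(k)}-m_a^{(k)}(s)\bigr)+O',\qquad
 \sum_{k,a}\norm{O_{k,a}}\le C\lambda(H),\quad\norm{O'}\le\frac{C\lambda(H)}N .
\]
Conjugate by $e^{isH}$ and multiply on the right by $\widetilde\sigma^{1/2}$. By \eqref{eq:conc}, the Hilbert--Schmidt norm of the result is at most $C\lambda(H)\sqrt{v/N}\,e^{|s|/2}$. Integration over $s$ gives \eqref{eq:pathclose}, and Lemma~\ref{lem:stability} gives \eqref{eq:driftclose}.
\end{proof}

\subsection{Uniform precession}

Consider an isotropic ensemble, with $W=\kappa I$, $b=\Omega e$ and $m_0\ne0$. Here $e$ is a unit vector and $\kappa,\Omega$ are real numbers of either sign. Choose right-handed axes $x',y',z'$ such that $z'$ points along $m_0$ and $e=\cos\vartheta\,z'+\sin\vartheta\,x'$. Let $X',Y',Z'$ be the corresponding Pauli operators, and use a basis $|0\rangle,|1\rangle$ in which they take their standard form. Then $\tau(m_0)=\operatorname{diag}(p_0,p_1)$. Put $\Delta=\kappa|m_0|$ and
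\[
 a_0=\cos\vartheta,\qquad a_{\pm1}=-\frac{\sin\vartheta}{\sqrt2},\qquad
 u_0=\sin\vartheta,\qquad u_{\pm1}=\frac{\cos\vartheta\pm1}{\sqrt2}.
\]

\begin{lemma}[Drift of a precessing spin]\label{lem:circle}
The operators $A_0=e\cdot\bS$ and $A_{\pm1}=(\cos\vartheta\,X'-\sin\vartheta\,Z'\mp iY')/\sqrt2$ evolve as
\begin{equation}\label{eq:Ak}
 A_k^h(t)=e^{ik\Omega t}\bigl(a_kZ'+u_ke^{i\Delta t}|1\rangle\langle0|+u_{-k}e^{-i\Delta t}|0\rangle\langle1|\bigr).
\end{equation}
The limiting drift satisfies
\begin{equation}\label{eq:circle}
 \langle1|\cD|1\rangle=R_+p_0-R_-p_1,\qquad
 \langle1|\cD|0\rangle=e^{-\Delta^2/8}\bigl[(p_0+\bar p)K_+-(p_1+\bar p)K_-\bigr],
\end{equation}
where $\bar p=p_1+w(\Delta)(p_0-p_1)$ and
\[
 R_\pm=\sum_{k=-1}^1u_k^2\,\Gamma\bigl(\pm(\Delta+k\Omega)\bigr),\qquad
 K_\pm=\sum_{k=-1}^1a_ku_k\,\Gamma\bigl(\pm(\tfrac\Delta2+k\Omega)\bigr).
\]
\end{lemma}
\begin{proof}
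The orbit solves $\dot m=m\times b$, so $m(t)\cdot\bS=e^{i\Omega tA_0/2}(m_0\cdot\bS)e^{-i\Omega tA_0/2}$. Differentiation then shows that $U(t)=e^{i\Omega tA_0/2}e^{i\Delta tZ'/2}$. Since $[A_0,A_k]=-2kA_k$, we obtain \eqref{eq:Ak}.

The $A_k$ are a unitary mixture of $X,Y,Z$, so $\cD=\sum_k\cL\{A_k^h\}[\tau(m_0)]$. Apply \eqref{eq:freq}. A diagonal entry arises only when a summand of \eqref{eq:Ak} is paired with itself, which gives the first formula.

The $(1,0)$ entry comes from the pairs $(\nu,\nu')=(k\Omega+\Delta,k\Omega)$ and $(k\Omega,k\Omega-\Delta)$. For these pairs, the terms $A_\nu\rho A_{\nu'}^*$ contribute $e^{-\Delta^2/8}(p_0K_+-p_1K_-)$. The weighted sum of the operators $A_{\nu'}^*A_\nu$ has $(1,0)$ entry $e^{-\Delta^2/8}(K_--K_+)$. In \eqref{eq:freq}, this entry is multiplied by $-w(\Delta)p_0-w(-\Delta)p_1=-\bar p$.
\end{proof}

\section{Locally Stationary Clocks}\label{sec:clock}

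This section constructs ensembles that oscillate and have zero limiting drift. We call the ensembles supplied by the following proposition \emph{clocks}.

\begin{proposition}[Clocks of any frequency]\label{prop:clock}
Fix $\Omega>0$. For every sufficiently small $x>0$, there are ensemble parameters $(W,b,m_0)$, independent of $N$ and with $|m_0|<1$, such that:
\begin{enumerate}
 \item[(a)] The limiting drift $\cD$ is exactly zero.
 \item[(b)] The function $m_y(t)$ is odd. As $x\to0$, suitable multiples of it converge locally uniformly to $\sin\Omega t$.
 \item[(c)] In any system \eqref{eq:system} that contains this ensemble, and for any unit, the ensemble satisfies \eqref{eq:conc} with $v$ independent of $N$.
\end{enumerate}
\end{proposition}

\subsection{Small elliptical orbits}

Let $\mu=1/2$, $\Delta_0=\log3$ and $\kappa_0=\Delta_0/\mu$, so that $\mu=\tanh(\Delta_0/2)$. For parameters $\kappa\in\mathbb R$ and $s\ne0$, take
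\begin{equation}\label{eq:family}
 T=\frac\Omega\mu\operatorname{diag}(s,s^{-1},s),\qquad W=\kappa I-T,\qquad b=\mu T\hat z,\qquad m_0=(x,0,\mu).
\end{equation}
With $\xi=m-\mu\hat z$, we have $Wm+b=\kappa m-T\xi$, and therefore
\begin{equation}\label{eq:xi}
 \dot\xi=-m\times T\xi=-\mu\hat z\times T\xi-\xi\times T\xi .
\end{equation}
All estimates in this subsection are uniform on compact sets of parameters $(\kappa,s)$ with $s\ne0$.

The quantity $\xi\cdot T\xi$ is conserved and $T$ is definite, so $|\xi(t)|=O(x)$ for all $t$. The linear part of \eqref{eq:xi} is $\dot\xi=(\Omega\xi_y/s,\,-s\Omega\xi_x,\,0)$, whose flow is bounded. Variation of constants gives
\begin{equation}\label{eq:ellipse}
 \xi(t)=x\,\xi_1(t)+O(x^2|t|),\qquad\xi_1(t)=(\cos\Omega t,\,-s\sin\Omega t,\,0).
\end{equation}

Let $F(x,\kappa,s)=\Tr(\bS\,\cD)\in\mathbb R^3$. This function is continuous, and it determines the traceless matrix $\cD$. Time reversal removes one of its components. Indeed, $(m_x,-m_y,m_z)(-t)$ solves the same initial value problem as $m(t)$, so $m_y$ is odd and $m_x,m_z$ are even. Complex conjugation thus sends $h(t)$ to $h(-t)$ and $U(t)$ to $U(-t)$. As $\tau(m_0)$ is real, Lemma~\ref{lem:basic}(iii) shows that $\cD$ is real. Hence
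\begin{equation}\label{eq:Fy}
 F_y=0 .
\end{equation}

At $x=0$, the Hamiltonian $h=-\kappa\mu Z/2$ is constant. Lemma~\ref{lem:circle}, with zero precession frequency and $\vartheta=0$, gives
\begin{equation}\label{eq:Fz}
 F_x(0,\kappa,s)=0,\qquad F_z(0,\kappa,s)=\Gamma(-\kappa\mu)\bigl(1-3e^{-\kappa\mu}\bigr).
\end{equation}
The second expression has the sign of $\kappa-\kappa_0$.

For small $x$, equation \eqref{eq:ellipse} gives $h(t)=-\kappa\mu Z/2+xh_1(t)+O(x^2|t|)$, where
\[
 h_1=-\tfrac12(\kappa\xi_1-T\xi_1)\cdot\bS,\qquad T\xi_1=\frac\Omega\mu(s\cos\Omega t,\,-\sin\Omega t,\,0).
\]
The key observation is that $h_1$ is \emph{affine in $s$}, although $T$ is not. By Duhamel's formula,
\[
 A^h(t)=A^{(0)}(t)+xA^{(1)}(t)+O\bigl(x^2(1+t^2)\bigr),
\]
where $A^{(0)}$ does not depend on $s$, and $A^{(1)}(t)=O(|t|)$ is linear in $h_1$. The state $\tau(m_0)$ does not depend on $s$ either. Lemma~\ref{lem:basic}(i) now yields
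\begin{equation}\label{eq:G}
 F_x(x,\kappa,s)=x\,G(\kappa,s)+O(x^2),
\end{equation}
where $G$ is continuous on $\mathbb R^2$ and affine in $s$.

\subsection{Exact cancellation of the drift}

Two values of $s$ determine $G(\kappa_0,\cdot)$. We use $s=\pm1$, for which the ensemble \eqref{eq:family} is isotropic.

\begin{lemma}[A nondegenerate zero]\label{lem:zero}
The function $G(\kappa_0,\cdot)$ is strictly decreasing and vanishes at some $s_0\in(-1,0)$.
\end{lemma}
\begin{proof}
For $s=\pm1$ we have $W=(\kappa_0-s\Omega/\mu)I$ and $b=s\Omega\hat z$. Apply Lemma~\ref{lem:circle} with $e=\hat z$, $y'=\hat y$, and precession frequency $s\Omega$. Up to errors $O(x^2)$,
\[
 \Delta=\Delta_0-s\Omega,\qquad\vartheta=-x/\mu,\qquad(p_0,p_1)=(\tfrac34,\tfrac14),\qquad R_\pm=2\Gamma(\pm\Delta_0).
\]
By \eqref{eq:Gamma}, the diagonal of $\cD$ is $O(x^2)$, so $F_x=2\langle1|\cD|0\rangle+O(x^2)$. Also,
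\[
 K_\pm=\vartheta\Bigl[\Gamma\bigl(\pm\tfrac{\Delta_0-s\Omega}2\bigr)-\Gamma\bigl(\pm\tfrac{\Delta_0+s\Omega}2\bigr)\Bigr]+O(x^2)
 =\pm s\vartheta\,d_\pm+O(x^2),
\]
where
\[
 d_+=\Gamma\bigl(\tfrac{\Delta_0-\Omega}2\bigr)-\Gamma\bigl(\tfrac{\Delta_0+\Omega}2\bigr),\qquad
 d_-=\Gamma\bigl(-\tfrac{\Delta_0+\Omega}2\bigr)-\Gamma\bigl(-\tfrac{\Delta_0-\Omega}2\bigr).
\]
Both numbers are positive because $\Gamma$ is strictly decreasing. With $\bar p_s=\frac14+\frac12w(\Delta_0-s\Omega)$, formula \eqref{eq:circle} gives
\begin{equation}
 G(\kappa_0,s)=-\frac{2s}\mu\,e^{-(\Delta_0-s\Omega)^2/8}\Bigl[(\tfrac34+\bar p_s)d_++(\tfrac14+\bar p_s)d_-\Bigr],\qquad s=\pm1 .
\end{equation}
The Gaussian factor is strictly larger for $s=1$ than for $s=-1$. So is $\bar p_s$, because $w$ is decreasing. Thus $0<G(\kappa_0,-1)<-G(\kappa_0,1)$. Since $G$ is affine in $s$, it follows that $G(\kappa_0,0)<0<G(\kappa_0,-1)$.
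\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clock}(a) and (b)]
Choose $s_-<s_0<s_+<0$. Then choose $\varepsilon>0$ so that $G(\kappa,s_-)>0>G(\kappa,s_+)$ whenever $|\kappa-\kappa_0|\le\varepsilon$. Consider the rectangle
\[
 \mathcal R=[\kappa_0-\varepsilon,\kappa_0+\varepsilon]\times[s_-,s_+].
\]
For all small $x>0$, equation \eqref{eq:G} shows that $F_x$ has opposite signs on the two sides $s=s_\pm$. Equation \eqref{eq:Fz} and continuity show that $F_z$ has opposite signs on the other two sides. The Poincar\'e--Miranda theorem states that two continuous functions with these boundary signs have a common zero in the rectangle. Choose $(\kappa,s)$ to be such a zero. Together with \eqref{eq:Fy}, this proves (a).

We have already seen that $m_y$ is odd. By \eqref{eq:ellipse}, $-m_y(t)/(sx)=\sin\Omega t+O(x|t|)$ uniformly on $\mathcal R$, which proves (b).
\end{proof}

\subsection{Concentration of the magnetization}

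The kernel in the coherent term $B$ decays only like $e^{-2\pi t}$. A generic Gronwall estimate has a growth rate proportional to the interaction strength, which may exceed $2\pi$. The conserved quadratic form gives a growth rate $O(x)$ instead.

\begin{proof}[Proof of Proposition~\ref{prop:clock}(c)]
Put $\Xi=M-\mu\hat z$. By \eqref{eq:ens} and \eqref{eq:family},
\[
 H^{\rm ens}=-\frac{N\kappa}4M\cdot M+\frac N4\,\Xi\cdot T\Xi+\text{const}.
\]
The operator $M\cdot M$ commutes with $M$, and $[M_a,M_b]=\frac{2i}N\sum_c\epsilon_{abc}M_c$. Hence $\Xi\cdot T\Xi$ commutes with $H^{\rm ens}$, and
\[
 i[H^{\rm ens},M]=-M\times T\Xi .
\]
Here and below, operator products inside a cross product are symmetrized.

Work in the Schr\"odinger picture, with $\delta=M-m(t)=\Xi-\xi(t)$. Then
\[
 \delta\cdot T\delta=\Xi\cdot T\Xi-2\,T\xi\cdot\Xi+\xi\cdot T\xi .
\]
The derivation $\partial_t+i[H^{\rm ens},\cdot\,]$ annihilates the first and last terms. Using \eqref{eq:xi} on the middle term, we get
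\begin{align*}
 \bigl(\partial_t+i[H^{\rm ens},\cdot\,]\bigr)(\delta\cdot T\delta)
 &=2(m\times T\xi)\cdot T\delta+2\,T\xi\cdot\bigl((m+\delta)\times(T\xi+T\delta)\bigr)\\
 &=2\,T\xi\cdot(\delta\times T\delta).
\end{align*}
The terms linear in $\delta$ cancel by antisymmetry of the triple product.

The only other term of \eqref{eq:system} that fails to commute with $M$ is $c_kX_1M_y$. Its commutator with $\delta\cdot T\delta$ has norm $O(|c_k|/N)$. Let $\mathcal E(t)$ be the expectation of $-\delta\cdot T\delta$ in the state $e^{-itH}\widetilde\sigma e^{itH}$. Since $T$ is negative definite, $\mathcal E(t)$ is comparable to the left side of \eqref{eq:conc}. As $|\xi|=O(x)$, Cauchy--Schwarz gives
\[
 |\dot{\mathcal E}|\le Cx\,\mathcal E+C|c_k|/N,
\]
where $C$ depends only on $\Omega$ and $\mathcal R$. Take $x\le1/C$.

On the ensemble, $\widetilde\sigma$ is a product state that differs from $\tau(m_0)^{\otimes N}$ on at most one qubit. Thus $\mathcal E(0)=O(1/N)$, and Gronwall's inequality proves \eqref{eq:conc}. Note that $v$ depends on $c_k$, but the condition on $x$ does not.
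\end{proof}

\section{Hiding a Coupling and Proofs of the Main Theorems}\label{sec:hide}

\subsection{A drive that cancels the drift}

We first solve a one-qubit problem. Call a function $\varphi:\mathbb R\to\mathbb R$ a \emph{phase} if it is continuous and even, with $\varphi(0)=0$. Define
\begin{equation}\label{eq:toggle}
 U_\varphi(t)=e^{-i\varphi(t)X/2}V(t),\qquad i\dot V=(\cos\varphi\,Z+\sin\varphi\,Y)V,\quad V(0)=I .
\end{equation}
When $\varphi$ is continuously differentiable, $U_\varphi$ is the propagator of $Z+\frac12\dot\varphi X$. With $A^\varphi=U_\varphi^*AU_\varphi$, set
\[
 \Phi_1(\varphi)=\cL\{X^\varphi\}[I],\qquad\Phi_2(\varphi)=\cL\{Y^\varphi\}[I]+\cL\{Z^\varphi\}[I].
\]
The coherent term does not act on the identity, so for every path
\begin{equation}\label{eq:identity}
 \cL\{A\}[I]=\int\gamma(\omega)\bigl[J_0(\omega),J_0(\omega)^*\bigr]\,d\omega,\qquad J_0=\widehat{fA}.
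\end{equation}

\begin{lemma}[Exact hiding]\label{lem:drive}
Let $\mathcal V$ be a real vector space of phases that is dense among all phases for locally uniform convergence. Then some $\varphi\in\mathcal V$ satisfies $\Phi_1(\varphi)=\Phi_2(\varphi)=0$.
\end{lemma}
\begin{proof}
\emph{Four equations.}
Let $\Theta$ be complex conjugation followed by $Z$. Conjugation by $\Theta$ fixes $Y$ and $Z$ and sends $X$ to $-X$. Since $\varphi$ is even, \eqref{eq:toggle} gives $\Theta U_\varphi(t)\Theta^{-1}=U_\varphi(-t)$. By Lemma~\ref{lem:basic}(iii), the traceless Hermitian matrices $\Phi_1,\Phi_2$ lie in the real plane $\mathcal P=\operatorname{span}_{\mathbb R}\{Y,Z\}$. So $\Phi=(\Phi_1,\Phi_2)$ takes values in the four-dimensional space $\mathcal P^2$.

\medskip\noindent\emph{Four parameters.}
Put $\gamma_o(\omega)=\gamma(\omega)-\gamma(-\omega)$, which tends to $\mp1$ as $\omega\to\pm\infty$. Define
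\[
 k(t)=\frac1{\sqrt{2\pi}}\int\gamma_o(\omega)\widehat f(\omega)\sin(\omega t)\,d\omega .
\]
This function is continuous, odd and not identically zero. Since $k(0)=0\ne f(0)$, the functions $kf$ and $f^2$ are linearly independent on $(0,\infty)$. We can therefore choose real, odd, smooth, compactly supported functions $\chi_1,\chi_2$, vanishing near $0$, such that
\begin{equation}\label{eq:det}
 \det\begin{pmatrix}\int kf\chi_1&\int kf\chi_2\\[2pt]\int\sgn(t)f^2\chi_1&\int\sgn(t)f^2\chi_2\end{pmatrix}\ne0 .
\end{equation}
For $u\in\mathbb C^2$ with $|u|\le1$ and $\nu>0$, define the phase
\begin{equation}\label{eq:phase}
 \varphi_{u,\nu}(t)=\nu|t|+2\operatorname{Im}\bigl(c_u(t)e^{-i\nu|t|}\bigr),\qquad c_u=u_1\dot\chi_1+u_2\dot\chi_2 .
\end{equation}
Then $e^{i\varphi_{u,\nu}(t)}=\Psi(c_u(t),\nu|t|)$, where
\begin{equation}\label{eq:Psi}
 \Psi(c,\theta)=\exp\bigl(i\theta+ce^{-i\theta}-\bar ce^{i\theta}\bigr)=e^{i\theta}+c-\bar c\,e^{2i\theta}+O(|c|^2).
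\end{equation}
Below, $o(1)$ refers to $\nu\to\infty$, uniformly in $u$. The constants in $O(|u|^2)$ do not depend on $\nu$.

\medskip\noindent\emph{Averaging.}
Let $\tilde c_u(t)$ be the mean of $\Psi(c_u(t),\theta)$ over $\theta$. Then $\tilde c_u=c_u+O(|c_u|^2)$. Let $V_u$ be the propagator of $\operatorname{Re}\tilde c_u\,Z+\operatorname{Im}\tilde c_u\,Y$.

Splitting the integral into periods shows that $\int_0^t(e^{i\varphi_{u,\nu}}-\tilde c_u)=o(1)$ for bounded $t$. Integrate the derivative of $V_u^*V$ by parts, using that $\dot V$ and $\dot V_u$ are bounded. This gives $V=V_u+o(1)$ locally uniformly. Since $\tilde c_u$ is supported in a fixed compact set, Duhamel's formula gives, uniformly in $t$,
\begin{equation}\label{eq:eta}
 V_u^*XV_u=X+\eta_u+O(|u|^2),\qquad
 \eta_u(t)=2\sum_{j=1}^2\chi_j(t)\bigl(\operatorname{Im}u_j\,Z-\operatorname{Re}u_j\,Y\bigr).
\end{equation}

\medskip\noindent\emph{The first drift.}
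We have $X^\varphi=V^*XV$. For a Hermitian path, $J_0(\omega)^*=J_0(-\omega)$. Insert \eqref{eq:eta} into \eqref{eq:identity} and keep the terms linear in $\eta_u$:
\begin{equation}\label{eq:Phi1}
\begin{aligned}
 \Phi_1(\varphi_{u,\nu})&=-\int\gamma_o(\omega)\widehat f(\omega)\bigl[X,\widehat{f\eta_u}(\omega)\bigr]d\omega+O(|u|^2)+o(1)\\
 &=i\Bigl[X,\int kf\eta_u\,dt\Bigr]+O(|u|^2)+o(1).
\end{aligned}
\end{equation}

\medskip\noindent\emph{The second drift.}
Let $\Sigma=(Z-iY)/\sqrt2$. Then $[\Sigma,\Sigma^*]=2X$ and $\Sigma^\varphi=e^{i\varphi}V^*\Sigma V$. The pair $\Sigma,\Sigma^*$ is a unitary mixture of $Y,Z$, so \eqref{eq:identity} gives
\[
 \Phi_2(\varphi)=\int\gamma_o(\omega)\bigl[J_0(\omega),J_0(\omega)^*\bigr]d\omega,\qquad J_0=\widehat{f\Sigma^\varphi}.
\]
This is a bounded quadratic expression in $f\Sigma^\varphi\in L^2$. Put $\Sigma_u=V_u^*\Sigma V_u$. By \eqref{eq:Psi}, up to an $L^2$ error $O(|u|^2)+o(1)$,
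\[
 f\Sigma^{\varphi_{u,\nu}}=\sum_{l=-2}^2e^{il\nu t}E_l,\qquad
 E_{\pm1}=\mathbf 1_{\pm t>0}f\Sigma_u,\quad E_0=c_uf\Sigma_u,\quad E_{\pm2}=-\mathbf 1_{\pm t>0}\,\bar c_uf\Sigma_u .
\]
The functions $E_l$ do not depend on $\nu$. As $u$ varies, they range over a compact subset of $L^2$. The Fourier transform of the $l$-th summand is $\widehat E_l(\omega-l\nu)$, so the cross terms between different $l$ are $o(1)$. The diagonal terms with $l=0,\pm2$ are $O(|u|^2)$. In those with $l=\pm1$, we may replace $\gamma_o$ by $\mp1$ at a cost $o(1)$. Plancherel's theorem and \eqref{eq:eta} now give
\begin{equation}\label{eq:Phi2}
\begin{aligned}
 \Phi_2(\varphi_{u,\nu})&=-2\int\sgn(t)f^2\,V_u^*XV_u\,dt+O(|u|^2)+o(1)\\
 &=-2\int\sgn(t)f^2\eta_u\,dt+O(|u|^2)+o(1).
\end{aligned}
\end{equation}

\medskip\noindent\emph{A zero inside $\mathcal V$.}
The leading terms of \eqref{eq:Phi1} and \eqref{eq:Phi2} define a real-linear map $\mathsf L:\mathbb C^2\to\mathcal P^2$. It is invertible, by \eqref{eq:det} and because $i[X,\cdot\,]$ is invertible on $\mathcal P$. Choose a small radius $\varrho\in(0,1]$, and then a large $\nu$, so that
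\[
 |\mathsf L^{-1}\Phi(\varphi_{u,\nu})-u|\le2\varrho/3\qquad\text{for all }|u|\le\varrho .
\]

With $\nu$ fixed, \eqref{eq:phase} is an affine function of the four real coordinates of $u$, with five fixed phases as coefficients. Approximate each of these five phases by an element of $\mathcal V$. This gives an affine family $\psi_u\in\mathcal V$. For any two phases, \eqref{eq:toggle} implies
\[
 \norm{U_\varphi(t)-U_\psi(t)}\le(1+|t|)\sup_{|t'|\le|t|}|\varphi(t')-\psi(t')| .
\]
By Lemma~\ref{lem:basic}(i), good enough approximations on a long enough interval therefore ensure $|\mathsf L^{-1}\Phi(\psi_u)-u|\le\varrho$ for all $|u|\le\varrho$. The continuous map $u\mapsto u-\mathsf L^{-1}\Phi(\psi_u)$ then sends the closed ball of radius $\varrho$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Phi(\psi_u)=0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:heis}}

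\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Choosing the clocks.}
Let $\mathcal V$ be the span of the phases $t\mapsto\int_0^tm_y$, taken over all clocks. By Proposition~\ref{prop:clock}(b), its closure contains $1-\cos\Omega t$ for every $\Omega>0$. On a bounded symmetric interval, any phase is a uniform limit of cosine polynomials $p$, by Fej\'er's theorem. It is then also the limit of the functions $p-p(0)$, each a combination of functions $1-\cos\Omega t$. So $\mathcal V$ is dense.

Lemma~\ref{lem:drive} supplies finitely many clocks, $k=1,\dots,r$, and real numbers $c_k$ such that
\[
 \varphi(t)=2\sum_{k=1}^rc_k\int_0^tm_y^{(k)}\qquad\text{satisfies}\qquad\Phi_1(\varphi)=\Phi_2(\varphi)=0 .
\]
We fix these data once and for all. They do not depend on $n$ or $\beta$.

Form the system \eqref{eq:system} with $N=\lfloor(n-2)/r\rfloor$ and $g\in\{-1,0,1\}$. Any leftover qubits carry no terms and are maximally mixed, so their drift is zero. The state $\sigma$ is a full-rank product state and does not depend on $g$. The local strength at qubit $1$ is at most $1+\sum_k|c_k|$. At a qubit of the $k$-th clock, it is at most $\frac12\sum_a(|W_{aa}|+|b_a|)+|c_k|/N$. Thus $\lambda(H)\le\beta_0$ for an absolute constant $\beta_0$.

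By Proposition~\ref{prop:clock}(c) and Lemma~\ref{lem:reduction}, the drift at each site is within $C/\sqrt n$ of the drift computed from the paths $A^h$. At clock sites the latter is zero, by Proposition~\ref{prop:clock}(a). It remains to treat sites $1$ and $2$.

\medskip\noindent\emph{The pair.}
First let $g=1$. The operators $(\mathsf X,\mathsf Y,\mathsf Z)=(X_1,Y_1Z_2,Z_1Z_2)$ satisfy the Pauli relations, and $h(t)=\mathsf Z+\frac12\dot\varphi\,\mathsf X$. The operators $Z_2$, $X_1X_2$ and $X_1Y_2$ are Hermitian unitaries that commute with $\mathsf X,\mathsf Y,\mathsf Z$. They are therefore constant in time and cancel from \eqref{eq:identity}. We have
\[
 X_1=\mathsf X,\quad Y_1=\mathsf Y\,Z_2,\quad Z_1=\mathsf Z\,Z_2,\qquad
 X_2=\mathsf X\,(X_1X_2),\quad Y_2=\mathsf X\,(X_1Y_2),
\]
and the constant path $Z_2$ contributes nothing. So the drift of $I/4$ is $(\Phi_1+\Phi_2)/4$ at site $1$ and $\Phi_1/2$ at site $2$, with $X,Y,Z$ replaced by $\mathsf X,\mathsf Y,\mathsf Z$. Both vanish.

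The case $g=-1$ follows by conjugating with $X_2$. This changes the sign of $g$, fixes $\sigma$, and maps each single-site Pauli operator to itself up to sign.

For $g=0$, the propagator $e^{-i\varphi(t)X_1/2}$ is even in $t$. Each path $A^h$ is then even and Hermitian, so $J_0(\omega)=J_0(-\omega)=J_0(\omega)^*$, and \eqref{eq:identity} vanishes.

Finally, divide the three Hamiltonians by $\beta\ge\beta_0$. Their local strength becomes at most one, and their generators at inverse temperature $\beta$ are those just analyzed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heis}]
The Hamiltonian $\beta H_\pm$ is a single ensemble with $N=n$, $W=\beta\kappa I$ and $b=\pm\Omega e$, where $e=(1,1,1)/\sqrt3$ and $\Omega=2\sqrt3\,\beta$. Define
\[
 R_\pm=\Gamma(\pm3\Omega)+\tfrac12\Gamma(\pm2\Omega)+\tfrac12\Gamma(\pm4\Omega),\qquad
 \mu=\frac{R_--R_+}{R_-+R_+},\qquad\kappa=\frac{6\sqrt3}\mu .
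\]
By \eqref{eq:Gamma}, $R_+\le e^{-2\Omega}R_-$. Hence $0.99<\tanh\Omega\le\mu<1$, and $\kappa\in[10,11]$. Take $\tau=\tau(m_0)$ with $m_0\perp e$ and $|m_0|=\mu$.

In Lemma~\ref{lem:circle} we then have $\vartheta=\pi/2$ and $\Delta=3\Omega$. Since $u_0^2=1$ and $u_1^2=u_{-1}^2=1/2$, the rates in that lemma are the numbers $R_\pm$ above, for either sign of the field. Our choice of $\mu$ gives $R_+p_0=R_-p_1$.

Each coordinate axis has squared overlap $1/3$ with $e$. Hence each $A\in\{X,Y,Z\}$ is a combination of $A_0,A_1,A_{-1}$ whose three coefficients have squared modulus $1/3$. By \eqref{eq:Ak}, $A^h$ is a sum of nine terms with frequencies $(\pm k+3l)\Omega$, where $k,l\in\{-1,0,1\}$. These frequencies are distinct and at least $\Omega$ apart. In \eqref{eq:freq}, the terms with $\nu=\nu'$ add up to
\[
 \tfrac13(R_+p_0-R_-p_1)\bigl(|1\rangle\langle1|-|0\rangle\langle0|\bigr)=0 .
\]
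Each of the other $72$ terms has trace norm $O(e^{-\Omega^2/8})=O(e^{-3\beta^2/2})$.

The exchange term commutes with $M$, so $M(t)$ and $m(t)$ undergo the same rotation. Thus $|M(t)-m(t)|^2=|M-m_0|^2$, and \eqref{eq:conc} holds with $v=4$. Also $\lambda(H_\pm)\le3\kappa/2+3\le20$. Lemma~\ref{lem:reduction}, applied to $\beta H_\pm$, contributes the remaining error $O(\beta/\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adb}]
Completing the square in $\widehat f$ gives
\[
 e^{H/2}J(\omega,t)e^{-H/2}=e^{\omega/2+1/4}J(\omega+1,t).
\]
Let $j(\omega,t)$ be defined like $J(\omega,t)$, but from the two-qubit path $a=X_1^h$ with $g=1$. For the pair, $\widetilde\sigma=\sigma$, and $\sigma$ commutes with $j$. By \eqref{eq:pathclose} and its adjoint, both $\norm{(J-j)\sqrt\sigma}_2$ and $\norm{\sqrt\sigma(J-j)}_2$ tend to zero for each $(\omega,t)$. Fatou's lemma gives
\[
 \liminf_{n\to\infty}\mathsf{ADB}_{H_1,X_1}(\sigma)\ge\frac14\iint\frac{\gamma(\omega)}{\cosh(2\pi t)}
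 \bigl\lVert j(\omega,t)-e^{\omega/2+1/4}j(\omega+1,t)\bigr\rVert_2^2\,d\omega\,dt .
\]
Suppose the right side is zero. By continuity, $j(0,t)=e^{1/4}j(1,t)$ for all $t$. This says that $a$ is annihilated by convolution with a Schwartz function whose Fourier multiplier is $\widehat f(\nu)(1-e^{\nu/2})$. The multiplier vanishes only at $\nu=0$, so the distribution $\widehat a$ is supported at the origin. Since $a$ is bounded, it must be constant. This contradicts $\dot a(0)=i[Z_1Z_2,X_1]\ne0$.
\end{proof}

\appendix
\section{Estimates for Path Generators}\label{app:paths}

Let $p$ be a translate of $f$ or of its derivative $f'$. For a path $A$ on a Hilbert space $\mathcal H$, define
\[
 \cT_p[A]:\mathcal H\to L^2(\mathbb R;\mathcal H),\qquad(\cT_p[A]\psi)(\omega)=\gamma(\omega)^{1/2}\,\widehat{pA}(\omega)\psi .
\]
Since $\gamma\le1$, Plancherel's theorem gives, for every operator $O$,
\begin{equation}\label{eq:planch}
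 \norm{\cT_p[A]}^2\le\int p^2\norm A^2,\qquad\norm{\cT_p[A]O}_2^2\le\int p^2\norm{AO}_2^2 .
\end{equation}
Both $Q_t$ and $\partial_tQ_t$ are signed sums of at most two operators of the form $\cT_p[A]^*\cT_q[A]$, with $p,q\in\{f(\cdot-t),f'(\cdot-t)\}$. The derivative falls on the window, so the path need not be differentiable.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) In \eqref{eq:path}, build every adjoint factor from a second path $A'$. By \eqref{eq:planch},
\[
 \norm{Q_t}+\norm{\partial_tQ_t}\le Ce^{2|t|}\norm A_*\norm{A'}_* .
\]
Hence $\norm{Q_t-Q_{-t}}\le Cte^{2t}\norm A_*\norm{A'}_*$ for $t>0$, which is integrable against $1/\sinh(2\pi t)$. For the jump term, write $\rho=O_1O_2^*$ with $\norm{O_1}_2^2=\norm{O_2}_2^2=\norm\rho_1$. Then use Cauchy--Schwarz and \eqref{eq:planch}.

(ii) Here $J_t(\omega)=\sum_\nu e^{i(\nu-\omega)t}\widehat f(\omega-\nu)A_\nu$, and
\[
 \int\gamma(\omega)\widehat f(\omega-\nu)\widehat f(\omega-\nu')\,d\omega=e^{-(\nu-\nu')^2/8}\,\Gamma\bigl(\tfrac{\nu+\nu'}2\bigr).
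\]
We also have $\int_0^\infty\sin(xt)/\sinh(2\pi t)\,dt=\frac14\tanh(x/4)$. So the $(\nu,\nu')$ term of $B$ is $\frac i2\tanh\frac{\nu-\nu'}4$ times that of $Q_0$. Now use $\frac12(1-\tanh\frac x4)=w(x)$.

(iii) Substituting $u\mapsto-u$ gives $\Theta J_t(\omega)\Theta^{-1}=\pm J_{-t}(\omega)$. Hence $\Theta Q_t\Theta^{-1}=Q_{-t}$ and $\Theta(iB)\Theta^{-1}=iB$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Put $\delta=A-a$, $d(t)=\norm{\delta(t)\widetilde\sigma^{1/2}}_2$ and $d_*=\sup_te^{-|t|}d(t)$. Every operator $O$ on $\Lambda$ satisfies $O\sigma O^*\le4\norm O^2\widetilde\sigma$. Therefore
\begin{equation}\label{eq:move}
 \bigl\lVert\delta(t)O\sigma^{1/2}\bigr\rVert_2\le2\norm O\,d(t).
\end{equation}
In particular, $\norm{\cT_p[\delta]\sigma^{1/2}}_2\le2\norm{pd}_{L^2}$. By Cauchy--Schwarz, the jump terms of the two generators differ on $\sigma$ by at most $4\norm{fd}_{L^2}\le Cd_*$ in trace norm.

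For the other terms, write
\[
 \cT_p[A]^*\cT_q[A]-\cT_p[a]^*\cT_q[a]=\cT_p[A]^*\cT_q[\delta]+\cT_p[\delta]^*\cT_q[a],
\]
and multiply on the right by $\sigma^{1/2}$. The first summand then has Hilbert--Schmidt norm at most $2\norm p_{L^2}\norm{qd}_{L^2}$.

Since $\delta$ is Hermitian, Plancherel's theorem gives $\cT_p[\delta]^*\cT_q[a]=\int p(u)\delta(u)O(u)\,du$, where $\widehat O=\gamma\,\widehat{qa}$. The operators $O(u)$ act on $\Lambda$. Using the Hilbert--Schmidt norm on $\Lambda$, we get $\int\norm{O(u)}^2du\le4\norm q_{L^2}^2$. By \eqref{eq:move}, the second summand contributes at most $4\norm{pd}_{L^2}\norm q_{L^2}$.

For windows centered at $t$, we have $\norm{pd}_{L^2}\le Ce^{|t|}d_*$. So $(Q_t[A]-Q_t[a])\sigma^{1/2}$ and its $t$-derivative both have Hilbert--Schmidt norm at most $Ce^{|t|}d_*$. It follows that
\[
 \bigl\lVert(B[A]-B[a])\sigma^{1/2}\bigr\rVert_2\le Cd_*\int_0^\infty\frac{te^t}{\sinh(2\pi t)}\,dt\le C'd_* .
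\]
Finally, every Hermitian $O$ satisfies $\norm{O\sigma}_1=\norm{\sigma O}_1\le\norm{O\sigma^{1/2}}_2$. This bounds the commutator and anticommutator terms.
\end{proof}

\section{The Comparison Bound for Ising Hamiltonians}

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
By rescaling, assume $\beta=1$. Let $p(z)$, for $z\in\{\pm1\}^n$, be the diagonal of the common state $\sigma$. Write $z^i$ for $z$ with spin $i$ flipped, and $\nu_i(z)=H(z^i)-H(z)$. Define $\nu_i'$ in the same way from $H'$. Both are bounded by $2\lambda$ in absolute value.

For $A=X_i$ or $Y_i$, the operator $Q_t$ is diagonal and independent of $t$, so $B=0$. The generator of $Z_i$ does not affect the diagonal. Thus
\[
 \langle z|\cL_{i,H}[\sigma]|z\rangle=2\,\Gamma(-\nu_i(z))\bigl(p(z^i)-e^{-\nu_i(z)}p(z)\bigr).
\]
The trace norm dominates the $\ell_1$ norm of the diagonal. By \eqref{eq:Gamma},
\begin{equation}\label{eq:classical}
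 \sum_z\bigl|p(z^i)-e^{-\nu_i(z)}p(z)\bigr|\le\eta:=2e^{2\lambda}\zeta,
\end{equation}
and the same holds for $\nu_i'$. Subtracting the two estimates gives
\[
 \sum_zp(z)\,|\nu_i(z)-\nu_i'(z)|\le2e^{2\lambda}\eta .
\]
If all pair couplings agree, then $|\nu_i-\nu_i'|$ is twice the absolute difference of the fields at $i$. This proves the claim about fields.

Now let $d$ be the absolute difference of the coefficients of $Z_iZ_j$. The values of $\nu_i-\nu_i'$ at $z$ and at $z^j$ differ by $4d$ in absolute value, so
\[
 4d\sum_z\min\{p(z),p(z^j)\}\le4e^{2\lambda}\eta .
\]
By \eqref{eq:classical} at site $j$, the sum on the left is at least $e^{-2\lambda}-\eta$. If $\eta\le e^{-2\lambda}/2$, we obtain $d\le2e^{4\lambda}\eta=4e^{6\lambda}\zeta$. Otherwise $4e^{6\lambda}\zeta>e^{2\lambda}\ge2\lambda\ge d$.
\end{proof}

\end{document}
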